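# A Common Seed Replaces Shared Controls in Multi-Agent Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents with private sensors and redundant actuators that regulate one output under adversarial disturbances and strongly convex output costs. If the agents see each other's controls, they can have logarithmic regret against the best joint linear policy. We ask what happens when they see only their own sensors and the output. Every deterministic team then suffers regret $\tilde\Omega(\sqrt T)$, already with two agents and a scalar plant. In contrast, a team that shares a random seed, drawn independently of the data, achieves regret polylogarithmic in $T$. Our method uses the plant as an adder and filters the agents' signals through a strictly passive fractional integrator, so that the signals earn back their own cost. We also show that the agents must leave the policy class: a team that only adapts its gains suffers regret $\tilde\Omega(T^{1/3})$, even with a common seed.

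## 1 Introduction

An overactuated system is often run by several controllers, each with its own sensors. All of them can watch the quantity being regulated. It is much harder for one of them to learn what the others measured or did, because the output mixes all of their controls with the disturbance.

Ghai, Madhushani, Leonard and Hazan (2022) introduced **multi-agent regret** for such systems. In their reduction each agent feeds its own block of the gradient to an online learner, which gives total regret of order $\sqrt T$. Their agents observe each other's controls, and they ask whether this information model can be weakened.

In this paper we ask what observing the controls is worth when the cost is curved enough for a central controller to have logarithmic regret. The difficulty comes from redundancy. Suppose two sensors nearly agree. Raising one agent's gain and lowering the other's is then an almost flat direction of the cost. The slope and curvature in this direction depend on the difference between the sensors, which neither agent sees.

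### 1.1 Our results and techniques

We work under three conditions, made precise in Section 2.

1. The cost is a smooth, strongly convex function of a commonly observed output.
2. Each agent alone can steer that output.
3. The benchmark is the best joint linear policy on the private sensors.

The worst-case total regret over this class is as follows.

| Team | Sees other controls | Regret | Reference |
|---|---|---|---|
| Deterministic | yes | $O(\log T)$ | Proposition 3.1, from known ideas |
| Deterministic | no | $\tilde\Theta(\sqrt T)$ | Proposition 3.1, Theorem 3.2 |
| Common seed, adapts gains only | no | $\tilde\Omega(T^{1/3})$ | Theorem 3.3 |
| Common seed | no | $O(\log^{23}T)$ | Theorem 4.4 |

In single-agent online convex optimization (OCO) with full information, randomization does not help, by Jensen's inequality. For a team it removes the entire polynomial gap to centralized control.

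The deterministic lower bound uses an adversary that makes the team either track a hidden random walk or pay for the error. Information about the walk reaches an agent only at a proportional cost in regret.

The upper bound rests on two observations. First, when the agents inject linear images of their gradients at the same time, the plant adds them. The team pays only for the sum, in which large private parts cancel. Second, we send the gradients through the filter $(1-q)^{-\alpha}$ and decode with the same filter, where $q$ is the unit delay and $\alpha$ is slightly below $1/2$. The cascade is strictly passive. Feeding it back therefore earns negative regret proportional to the energy of the transmitted signal, and this pays for the transmission.

### 1.2 Paper structure

Section 2 gives the model. Section 3 introduces a memoryless game, states the lower bounds and develops two tools. Section 4 presents the algorithm, analyzes it and applies it to linear dynamical systems. The lower bounds are proved in the Appendix.

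### 1.3 Related work

**Multi-agent online control.** The closest work is Ghai et al. (2022). Barakat et al. (2025) obtain $\tilde O(\sqrt T)$ individual regret for agents that see only the state. Kjellqvist and Gattami (2022) obtain logarithmic team regret from local gradients. They assume i.i.d. data and an expected loss that is strongly convex in the joint policy, which excludes the flat directions studied here.

**Fast rates.** Online Newton Step (Hazan et al., 2007) has regret $O(d\log T)$ for Lipschitz exp-concave losses on a bounded convex subset of $\mathbb R^d$. It underlies polylogarithmic regret in single-agent control (Foster and Simchowitz, 2020; Simchowitz, 2020). Qiu et al. (2026) study exp-concave losses split across a communication network. Collina et al. (2025) split the features and exchange predictions. Our agents have no channel other than the plant. Sherman and Koren (2021) show a polynomial gap between oblivious and adaptive adversaries for a single learner with a switching budget.

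**Signalling through the plant.** This idea goes back to Witsenhausen (1968); see Chen and Gündüz (2026) for a recent Gaussian treatment. Hiding data in the low-order digits of shared controls is due to Bismut (1973) and Sandell and Athans (1974). Computing sums by superposition (Nazer and Gastpar, 2007) and resisting a jammer with common randomness (Blackwell et al., 1960) are classical in information theory.

**Tools.** Factoring the integrator into two square roots comes from private continual counting (Fichtenberger et al., 2023). We lower the exponent to gain strict passivity. Our local safeguard is a form of coin betting (Orabona and Pál, 2016). Bounding rare updates by a determinant follows Abbasi-Yadkori et al. (2011).

## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The unit ball of $\mathbb R^d$ is $\mathbb B$, and $e_j$ is a standard basis vector. Superscripts index agents. Signals vanish at times $t\le0$, and $(\phi*h)_t=\sum_{s\le t}\phi_{t-s}h_s$.

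### 2.2 Multi-Agent Control without Shared Controls

There are $k$ agents and a known system
$$x_{t+1}=Ax_t+\sum_{i=1}^kB_iu^i_t+w_t,\qquad y_t=Cx_{t+1},\qquad x_1=0 .$$
In round $t$, agent $i$ reads a private exogenous sensor $z^i_t$ and chooses $u^i_t$. All agents then see $y_t$ and the function $c_t$, and the team pays $c_t(y_t)$. Nothing else is observed.

A *team* is a collection of measurable strategies, designed jointly with knowledge of the horizon $T$. A randomized team also has a common seed that is independent of the data.

### 2.3 Assumptions

**Assumption 2.1 (Data).** The sequences $w_t,z^i_t,c_t$ are fixed in advance, with $\|w_t\|,\|z_t^i\|\le1$. Each $c_t$ is $\mu$-strongly convex, has a $1$-Lipschitz gradient, and satisfies $\|\nabla c_t(0)\|\le1$.

**Assumption 2.2 (Redundancy).** The matrix $A$ has spectral radius below one. For each $i$, the Markov parameters $\Gamma^i_j=CA^jB_i$ have a stable causal right inverse. That is, there are matrices $(J^i_j)_{j\ge0}$ with $\sum_j\|J^i_j\|<\infty$ such that $\Gamma^i*J^i$ is the identity filter.

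For example, if $C=I$ and $B_i$ has full row rank, take $J^i_0=B_i^+$, $J_1^i=-B_i^+A$ and all other terms zero. Scalar minimum-phase channels with $CB_i\ne0$ also qualify.

### 2.4 Policy Classes

The comparator plays $u^i_t=M^iz^i_t$ with $\|M^i\|\le1$. Since $z_t^i$ may be a window of past readings, these are disturbance-response policies on the private sensors. With $y^M_t$ the comparator's output, the total regret is
$$\mathcal R_T=\sum_{t=1}^Tc_t(y_t)-\min_M\sum_{t=1}^Tc_t(y_t^M).$$
A team is *proper* if agent $i$ always plays $M^i_tz^i_t$ for a gain $\|M^i_t\|\le1$ chosen before it reads $z^i_t$.

## 3 The Additive Game

Our results rest on a memoryless problem, which we call the **additive game**. The adversary fixes costs as in Assumption 2.1, vectors $v_t\in\mathbb R^n$ and matrices $Z^i_t\in\mathbb R^{n\times d}$, with $\|v_t\|\le1$ and $\|Z_t^i\|\le1/k$. Agent $i$ sees $Z^i_t$ and plays $a^i_t\in\mathbb R^n$. Everyone then sees $c_t$ and
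$$y_t=v_t+\sum_ia^i_t .$$
The comparator's output is $v_t+Z_t\theta$, where $Z_t=\sum_iZ^i_t$ and $\theta\in\mathbb B$.

### 3.1 Obstacles to fast rates

We first record what known methods give.

**Proposition 3.1.** *In the additive game a deterministic team can guarantee regret $O(\sqrt T)$. If the agents see each other's actions, it can guarantee $O(\log T)$.*

*Proof.* For the first claim, agent $i$ plays $Z^i_t\theta^i_t$ and updates $\theta^i_t\in\mathbb B$ by online gradient descent on $Z_t^{i\top}\nabla c_t(y_t)$. By convexity the regret is at most the sum of the $k$ linear regrets. This is the argument of Ghai et al.

For the second claim, each agent rounds its action to a grid of width $T^{-2}$ and writes $Z_t^i$, rounded to the same grid, into the lower digits. After each round everyone knows $v_t$ and a common $\hat Z_t=Z_t+O(T^{-2})$. All agents run the same copy of Online Newton Step on the exp-concave losses $c_t(v_t+\hat Z_t\theta)$. Rounding costs $O(1)$ in total. ∎

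The lower bounds use the scalar plant
$$y_t=u^1_t+\dots+u^k_t+w_t,\qquad c_t(y)=y^2/2,\tag{1}$$
with scalar sensors. It satisfies Assumptions 2.1 and 2.2.

**Theorem 3.2.** *For $k=2$, every deterministic team has $\mathcal R_T=\Omega(\sqrt T/\log T)$ on some sequence. The team may be improper and may use arbitrarily large controls.*

**Theorem 3.3.** *For $k=3$, every proper team, even with a common seed, has $\mathbb E\,\mathcal R_T=\Omega(T^{1/3}/\log T)$ on some sequence.*

The proofs are in Appendix A.

*Remark 3.4.* In the multi-agent OCO model of Ghai et al., player $i$ sees the loss as a function of its own decision, with the other decisions fixed. For the exp-concave loss $(w_t+\langle z_t,\theta\rangle)^2$ on $[-1,1]^k$, this function is $\vartheta\mapsto(y_t+(\vartheta-\theta^i_t)z_t^i)^2$, which our agent $i$ can compute. Both lower bounds therefore hold in that model. No choice of learners or surrogate losses gives it logarithmic regret for exp-concave losses. Among deterministic methods, linearization is optimal up to a logarithm.

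### 3.2 A strictly passive filter

From now on $L=\lceil K\ln(eT)\rceil$, where $K$ is a sufficiently large constant depending on $k,d,\mu$. Let $\alpha=\frac12-\frac1L$, and define
$$\sum_{j\ge0}\phi_jq^j=(1-q)^{-\alpha},\qquad \psi=\phi*\phi .$$
For a vector sequence $h$ supported on $\{1,\dots,T\}$, define its *energy* $\mathcal E(h)=\sum_{t=1}^\infty\|(\phi*h)_t\|^2$.

**Lemma 3.5.**

(a) *We have $0\le\phi_j\le1$ and $\sum_j\phi_j^2\le L$. Also $\frac12\le\psi_j\le1$ for $0\le j\le T$.*

(b) *Both $\|\sum_th_t\|^2$ and every $\|(\psi*h)_t\|^2$ are at most $L\,\mathcal E(h)$. Also $\mathcal E(h)\le L(\sum_t\|h_t\|)^2$.*

(c) $\displaystyle\sum_t\langle h_t,(\psi*h)_{t-2}\rangle\ \ge\ \frac2L\,\mathcal E(h)-4\sum_t\|h_t\|^2 .$

*Proof.* For $0<a<1$, the coefficient of $q^j$ in $(1-q)^{-a}$ is $\prod_{l=1}^j(1-\frac{1-a}{l})$. It is positive, at most $(j+1)^{a-1}$, and at least $1-(1-a)\sum_{l\le j}1/l$. Hence $\sum_j\phi_j^2\le\sum_{j\ge1}j^{-1-2/L}\le L$. Also $\psi_j\ge1-\frac2L\ln(eT)\ge\frac12$ for $j\le T$. This proves (a).

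Let $\chi$ be the coefficient sequence of $(1-q)^{-(1-\alpha)}$. Then $\sum_th_t=(\chi*\phi*h)_T$, and $\sum_{j<T}\chi_j^2\le T^{2/L}\ln(eT)\le L$. The first two claims of (b) follow by Cauchy–Schwarz. The third is the triangle inequality in $\ell_2$.

For (c), let $\Psi(q)=(1-q)^{-2\alpha}$ and $\hat h(q)=\sum_th_tq^t$ on the unit circle, where $\Psi$ is integrable. By Parseval, the left side is the mean of $\operatorname{Re}(q^2\Psi)\|\hat h\|^2$, and $\mathcal E(h)$ is the mean of $|\Psi|\,\|\hat h\|^2$. Since $|\arg(1-q)|\le\pi/2$,
$$\operatorname{Re}\Psi\ge\cos(\pi\alpha)|\Psi|=\sin(\pi/L)|\Psi|\ge\tfrac2L|\Psi| .$$
Finally, $|(q^2-1)\Psi|\le2|1-q|^{2/L}\le4$. ∎

The Parseval formula also shows that filtering $h$ backwards in time gives the same energy.

### 3.3 A local gambler

An agent's filtered gradient can be large even when the team's sum is small. The following device ensures that, before this happens, the agent has earned enough to pay for a restart.

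The gambler receives $g_1,g_2,\dots\in\mathbb R^d$. It keeps an account for each $r\in\{1,\dots,T\}$ and $e\in\{\pm e_1,\dots,\pm e_d\}$, starting at $W_0^{r,e}=1/(2dT)$. Put $\beta^r_t=L^{-7}\phi_{r-t}$ for $t\le r$, and $\beta_t^r=0$ otherwise. It stakes $\ell_t$ before seeing $g_t$ and then updates its accounts:
$$\ell_t=\sum_{r,e}W^{r,e}_{t-1}\beta^r_t\,e,\qquad W_t^{r,e}=W_{t-1}^{r,e}\big(1-\beta^r_t\langle g_t,e\rangle-L^7(\beta^r_t)^2\big).$$
It *stops* at the first $t$ at which the total wealth $W_t$ is at least $L^7$, and stakes zero afterwards.

**Lemma 3.6.** *Suppose $\|g_t\|\le L$ for all $t$. Then $\|\ell_t\|\le1$, and for every $\tau\le T$,*
$$\sum_{t\le\tau}\big(\langle g_t,\ell_t\rangle+\|\ell_t\|^2\big)\le1-L^7\,\mathbf 1[\text{stopped by time }\tau].$$
*Moreover, $\|(\phi*g)_r\|\le L^8/2$ for every $r$ up to and including the stopping time.*

*Proof.* Write the multiplier of account $(r,e)$ as $1-\epsilon_t$. Then $|\epsilon_t|\le2L\beta_t^r\le\frac12$. So accounts stay positive, and $W_t\le2L^7$ through the stopping time.

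Before stopping, $\|\ell_t\|\le L^{-7}W_{t-1}\le1$. By Cauchy–Schwarz, $\|\ell_t\|^2\le L^7\sum_{r,e}W_{t-1}^{r,e}(\beta_t^r)^2$. Thus $\langle g_t,\ell_t\rangle+\|\ell_t\|^2\le W_{t-1}-W_t$, which telescopes from $W_0=1$.

For the last claim, $\ln(1-\epsilon)\ge-\epsilon-\epsilon^2$ and Lemma 3.5(a) give
$$\ln(4dTL^7)\ge\ln\frac{W_r^{r,e}}{W_0^{r,e}}\ge-L^{-7}\langle(\phi*g)_r,e\rangle-1 .$$
This holds for every $e$, so $\|(\phi*g)_r\|\le\sqrt d\,L^7(1+\ln(4dTL^7))\le L^8/2$. ∎

## 4 The Algorithm and its Analysis

We first treat additive games of at most $T$ rounds with a wide output, $L^3\le n\le L^4$. Section 4.3 removes this restriction by grouping rounds. Until then, $O(\cdot)$ hides constants that depend on $k,d,\mu$ but not on $K$, so $K$ can be chosen last.

### 4.1 Definitions

The seed supplies two independent objects for each round: a uniform sign $\xi_t$, and a matrix $\Omega_t\in\mathbb R^{n\times L}$ with independent uniform entries $\pm L^{-1/2}$. The sign modulates the signals, and the matrix sketches the curvature.

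Let $\iota$ write a $d\times(L+1)$ matrix into the first $d(L+1)$ coordinates of $\mathbb R^n$, and let $\iota^\top$ read it back. The last coordinate is reserved for an alarm.

Play proceeds in epochs. Each epoch has its own clock $t=1,\dots,\tau$ of *working rounds*, followed by one *meeting round*. All filters restart with each epoch.

### 4.2 Passive Signalling and its Regret

**Algorithm 1 (Passive signalling).** Start with $\theta=0$ and $\Sigma=L^{16}I$. At the start of each epoch, set $R=\Sigma^{-1/2}$ and $Q_0=S^i_0=0$, and give each agent a fresh gambler. For $t=1,2,\dots$, agent $i$ does the following.

1. Set $b_t=-L^4RQ_{t-1}e_1$ and take the stake $\ell^i_t$ of its gambler.
2. Play
$$a^i_t=Z^i_t(\theta+b_t+\ell^i_t)+\xi_t\,\iota S^i_{t-1}+10\,e_n\mathbf 1[\text{its gambler stopped at time }t-1].$$
3. Compute $p_t=\nabla c_t(y_t)$ and $f^i_t=Z_t^{i\top}[\,p_t\ \ \Omega_t\,]$. Give the first column $g^i_t$ to the gambler.
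4. Let $S^i_t$ be the projection of $R(\phi*f^i)_t$ onto the unit Frobenius ball.
5. Compute the public monitor $Q_t=\sum_{s\le t}\phi_{t-s}\,\xi_s\,\iota^\top y_s$.
6. If $\|Q_t\|>L^3$ or $\langle y_t,e_n\rangle>5$, set $\tau=t$ and hold a meeting.

*Meeting.* Each agent writes a binary approximation of $\sum_{t\le\tau}f^i_t$ on its own block of coordinates, playing $\pm3$ per bit. All agents obtain the same matrix $[\hat G\ \ \hat X]$, within $1/T$ of $\sum_i\sum_{t\le\tau}f^i_t$. The next epoch uses
$$\Sigma^+=\Sigma+\hat X\hat X^\top+T^{-2}I,\qquad\theta^+=\arg\min_{\vartheta\in\mathbb B}\ \langle\hat G,\vartheta\rangle+\tfrac1{2L}\|\vartheta-\theta\|^2_{\Sigma^+}.$$

Several facts hold for every seed. We have $R\preceq L^{-8}I$, so $\|b_t\|\le1$. Define
$$r_t=v_t+Z_t(\theta+b_t)+\sum_iZ_t^i\ell_t^i ,$$
which is determined before $\xi_t$ is drawn. By induction with Lemma 3.6, in working rounds $\|r_t\|\le4$ and $\|g^i_t\|\le\|p_t\|\le5+11k\le L$. In particular, the alarm is heard exactly when some agent sounds it.

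A meeting transmits $kd(L+1)$ numbers of size at most $TL^2$, so $L^3$ bits suffice. The bits are decoded correctly because $\|v_t\|\le1$. A meeting adds $O(L^3)$ to the regret.

**Theorem 4.1.** *In every such additive game, Algorithm 1 has regret $O(L^{20})$ with probability at least $1-T^{-2}$.*

Fix an optimal comparator $\theta^*$, which does not depend on the seed. Put
$$y^*_t=v_t+Z_t\theta^*,\qquad p_t^*=\nabla c_t(y_t^*),\qquad\delta_t=y_t-y_t^* .$$
Then $\|p_t^*\|\le3$ and $\|p_t-p_t^*\|\le\|\delta_t\|$.

Within an epoch, let $f_t,g_t,S_t$ denote sums over the agents. For $t\le\tau$ let
$$h_t=Rg_t,\qquad N_t=\xi_t\iota^\top r_t,\qquad\nu_t=N_te_1 ,$$
and set these to zero for $t>\tau$. Let $h^*_t=RZ_t^\top p^*_t$ for all remaining rounds of the game. Write $h^*_{1:t}$ for this sequence cut off after time $t$.

**Lemma 4.2.** *With probability at least $1-T^{-2}$, the following hold in every epoch and for every $t\le\tau$.*

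(G1) *Let $\omega$ be $\phi$, $\psi$ or the all-ones filter, and let $Y$ be one of $Z,Z^1,\dots,Z^k$. Put $X=\sum_{s\le t}\omega_{t-s}Y_s^\top\Omega_s$. Then $XX^\top$ lies between $\frac12$ and $\frac32$ times $\sum_{s\le t}\omega_{t-s}^2Y_s^\top Y_s$ in the semidefinite order.*

(G2) $\|(\phi*N)_t\|\le L^2$.

(G3) $\big|\sum_{s\le t}\langle h_s^*,(\phi*\nu)_{s-1}\rangle\big|\le6\sqrt{L\,\mathcal E(h^*_{1:t})}$.

(G4) $\sum_{s\le\tau}\xi_s\langle p_s^*,\iota S_{s-1}\rangle\le L+\frac92\sum_{s\le\tau}\|S_{s-1}\|^2$.

*Proof.* We use the standard subspace embedding bound (Vershynin, 2018, Theorem 4.6.1). Let $U$ be a fixed matrix with $d$ columns, and let $\Omega$ have $L$ columns of independent entries $\pm L^{-1/2}$. If $L/d$ exceeds an absolute constant, then $\frac12U^\top U\preceq U^\top\Omega\Omega^\top U\preceq\frac32U^\top U$ except with probability $2e^{-cL}$, where $c>0$ is absolute. Applying this to every interval of rounds gives (G1).

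For the other claims, condition on the history at the start of an epoch and fix $t$. The sequence $h^*$ is now deterministic, and $\mathbf 1[s\le\tau]\,r_s$ is predictable.

Each entry of $(\phi*N)_t$ is a sum of martingale differences bounded by $4\phi_{t-s}$. By Azuma's inequality it exceeds $6L$ in absolute value with probability at most $2e^{-L}$. Since $6L\sqrt{d(L+1)}\le L^2$, this gives (G2).

The sum in (G3) equals $\sum_j\langle\nu_j,m_j\rangle$, where $m_j=\sum_{j<s\le t}\phi_{s-1-j}h_s^*$. These vectors are deterministic, and $\sum_j\|m_j\|^2\le\mathcal E(h^*_{1:t})$. Azuma's inequality again gives failure probability at most $2e^{-L}$.

For (G4), let $\pi_s=\mathbf 1[s\le\tau]\langle p_s^*,\iota S_{s-1}\rangle$, which is predictable. Then $\exp\sum_s(\xi_s\pi_s-\pi_s^2/2)$ has mean at most one. Markov's inequality gives failure probability at most $e^{-L}$.

A union bound over epochs, times and entries finishes the proof. ∎

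We work on this event from now on. The signal $S_t^i$ is used only for $t\le\tau-1$, and such $t$ are no later than the stopping time of gambler $i$. By Lemma 3.6, the first column of $R(\phi*f^i)_t$ then has norm at most $\frac12$. By (G1), the other columns together have norm at most $L^{-8}\sqrt{3L/2}$. So the projection in step 4 changes no signal that is used.

Since $\xi_t\iota^\top y_t=S_{t-1}+N_t$, it follows that
$$Q_t=R(\psi*f)_{t-1}+(\phi*N)_t .\tag{2}$$

For each epoch, define
$$E=\mathcal E(h),\qquad\kappa=\sum_{t\le\tau}\|Z_tR\|^2,\qquad D=\sum_{t\le\tau}\|\delta_t\|^2,\qquad\Lambda=\sum_i\sum_{t\le\tau}\|\ell^i_t\|^2 .$$
Let $\sigma$ be the indicator that some gambler stopped. By (G1) and Lemma 3.5(a), the transmitted energy satisfies
$$P:=\sum_{t\le\tau}\|S_{t-1}\|^2\le E+\tfrac32L\kappa .\tag{3}$$
With $H=\sum_{t\le\tau}Z_t^\top Z_t$, (G1) and the accuracy of the meeting give
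$$\tfrac14H\preceq\Sigma^+-\Sigma\preceq3H+3T^{-2}I .\tag{4}$$
If the horizon cuts the last epoch short, we define $\Sigma^+$ and $\theta^+$ as if its meeting had been held.

**Lemma 4.3.** *The sum of $\kappa$ over all epochs is $O(L^7)$. Every epoch except possibly the last satisfies*
$$1\le\sigma+4E/L^5+6\kappa/L^6 .\tag{5}$$

*Proof.* Since $\|Q_{\tau-1}\|\le L^3$, equation (2) and (G2) give $\|R(\psi*f)_{\tau-2}\|\le2L^3$. By (G1) and $\psi_j\ge\frac12$, the last $L$ columns of this matrix have squared norm at least $\frac18\sum_{t\le\tau-2}\|Z_tR\|^2$. Hence $\kappa\le32L^6+2$. By (4),
$$\ln\det\Sigma^+-\ln\det\Sigma\ge\ln(1+\kappa/4)\ge\frac{\kappa}{4+\kappa}\ge\frac\kappa{33L^6}.$$
The left sides sum to at most $dL$, again by (4). This proves the first claim.

If an epoch ends by alarm, then $\sigma=1$. If it ends because $\|Q_\tau\|>L^3$, then (2) and (G2) give $\|R(\psi*f)_{\tau-1}\|\ge L^3/2$. Bound the first column by Lemma 3.5(b) and the others by (G1). This yields $L^6/4\le LE+\frac32\kappa$, which implies (5). ∎

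*Proof of Theorem 4.1.* Strong convexity gives $c_t(y_t)-c_t(y_t^*)\le\langle p_t,\delta_t\rangle-\frac\mu2\|\delta_t\|^2$. An alarm occupies at most one round of an epoch. The regret of an epoch, including its alarm and meeting, is therefore at most
$$\underbrace{\sum_t\langle g_t,\theta-\theta^*\rangle}_{\text{base policy}}+\underbrace{\sum_t\langle g_t,b_t\rangle}_{\text{correction}}+\underbrace{\sum_t\xi_t\langle p_t,\iota S_{t-1}\rangle}_{\text{signalling}}+\underbrace{\sum_{i,t}\langle g_t^i,\ell_t^i\rangle}_{\text{gamblers}}-\frac\mu2D+O(L^3).$$
We bound the four terms in turn.

*Base policy.* Let $V=\frac1{2L}\|\theta-\theta^*\|_\Sigma^2$, and define $V^+$ in the same way from $\theta^+$ and $\Sigma^+$. The optimality condition for $\theta^+$ gives the usual mirror descent inequality
$$\langle\hat G,\theta-\theta^*\rangle\le\tfrac1{2L}\|\theta-\theta^*\|_{\Sigma^+}^2-V^++\tfrac L2\|R\hat G\|^2 .$$
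By (4) and Lemma 3.5(b), the base term is at most
$$V-V^++\tfrac3{2L}\sum_t\|Z_t(\theta-\theta^*)\|^2+L^2E+O(1).$$
The vector $Z_t(\theta-\theta^*)$ equals $\delta_t$ minus four terms: $Z_tb_t$, $\sum_iZ^i_t\ell_t^i$, the signal and the alarm. Since $\|Z_tb_t\|\le L^7\|Z_tR\|$,
$$\sum_t\|Z_t(\theta-\theta^*)\|^2\le5\,(D+L^{14}\kappa+\Lambda+P+100k^2).$$
Using (3), the base term is at most
$$V-V^++\tfrac8L(D+\Lambda)+2L^2E+O(L^{13}\kappa+1).\tag{6}$$

*Correction.* By (2), this term equals
$$-L^4\sum_t\langle h_t,(\psi*h)_{t-2}\rangle-L^4\sum_t\langle h_t,(\phi*\nu)_{t-1}\rangle .$$
We have $\sum_t\|h_t\|^2=O(\kappa)$. By Lemma 3.5(c), the first part is at most $-2L^3E+O(L^4\kappa)$.

In the second part $h$ depends on the seed, so we compare it with $h^*$. Cauchy–Schwarz gives $\sum_{t\le\tau}\|h_t-h^*_t\|\le\sqrt{\kappa D}$. By Lemma 3.5(b), $\mathcal E(h^*_{1:\tau})^{1/2}\le\sqrt E+\sqrt{L\kappa D}$. Applying (G2) to $h-h^*$ and (G3) to $h^*$,
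$$\Big|\sum_t\langle h_t,(\phi*\nu)_{t-1}\rangle\Big|\le2L^2\sqrt{\kappa D}+6\sqrt{LE}.$$
After multiplication by $L^4$, this is at most $D/L+L^{13}\kappa+L^3E+9L^6$. So the correction term is at most
$$-L^3E+D/L+O(L^{13}\kappa+L^6).\tag{7}$$

*Signalling.* Split $p_t$ into $p_t^*$ and $p_t-p_t^*$. By (G4) and (3), this term is at most
$$L+\tfrac92P+\sqrt{DP}\le D/L+LE+O(L^2\kappa+L).\tag{8}$$

*Gamblers.* By Lemma 3.6, this term is at most $k-\Lambda-L^7\sigma$.

We now add the four bounds. For large $K$ the coefficients of $D$ and $\Lambda$ are negative, so the regret of the epoch is at most
$$V-V^+-\tfrac12L^3E-L^7\sigma+O(L^{13}\kappa)+O(L^6).$$
In every epoch but the last, (5) bounds the final term by $O(L^6\sigma+LE+\kappa)$. The two negative terms absorb the $\sigma$ and $E$ parts. Summing over epochs, $V$ telescopes from a value of at most $L^{15}$, and Lemma 4.3 bounds the rest by $O(L^{20})$. ∎

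### 4.3 Application to Linear Dynamical Systems

**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, there is a team with a common seed, which never observes another agent's controls or sensors, such that $\mathcal R_T=O(\log^{23}T)$ with probability at least $1-T^{-2}$ and in expectation. Its controls always have norm $O(\log^{3/2}T)$. The constants depend on the plant, the dimensions and $\mu$.*

*Proof.* Agent $i$ chooses a virtual action $a^i_t$ and applies $u^i=J^i*a^i$. Then $y_t=v_t+\sum_ia^i_t$ exactly, where $v_t$ is the output under zero control.

Let $\theta\in\mathbb B$ list the entries of $(M^1,\dots,M^k)/\sqrt k$. Define $Z_t^i$ by $Z^i_t\theta=\sum_j\Gamma^i_jM^iz^i_{t-j}$. Agent $i$ knows $Z^i_t$ before acting, and $y_t^M=v_t+Z_t\theta$.

By stability, $\|v_t\|$ and $k\|Z_t^i\|$ are at most a constant $\rho\ge1$. Divide outputs, actions and $Z_t^i$ by $\rho$, and use the cost $c_t(\rho\,\cdot)/\rho^2$. The result is an additive game. This step also transfers Proposition 3.1 to the control problem.

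Next, group $m=L^3$ consecutive rounds into one. Stack their outputs, actions and matrices, divide by $\sqrt m$, and use the cost $\frac1m\sum_jc_j(\sqrt m\,\tilde y_j)$. All normalizations are preserved, and the output dimension lies in $[L^3,L^4]$ for large $K$.

Algorithm 1 can be executed causally inside a group. Its action is $Z_t^i$ times a vector, plus another vector, and both vectors are known when the group begins. Each original round therefore needs only its own block of $Z^i_t$.

In the fewer than $m$ leftover rounds the agents play zero virtual actions. Theorem 4.1 gives regret $O(mL^{20})=O(L^{23})$.

In the grouped game every coordinate of every action is $O(1)$ for every seed. The controls are therefore $O(\sqrt m)$. The regret is always $O(TL^3)$, which gives the bound in expectation. ∎

## 5 Discussion and Conclusions

**Conclusions.** For redundantly actuated plants with curved output costs, hiding the controls raises the regret of deterministic teams from logarithmic to $\tilde\Theta(\sqrt T)$. A common seed restores a polylogarithmic rate. The algorithm uses both randomness and actions outside the policy class, and Theorems 3.2 and 3.3 show that neither can be dropped.

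**Future directions.** We have not optimized the exponent $23$, and the algorithm establishes a rate rather than a practical design. The upper bound requires each agent to have full authority over the output. It does not cover penalties on control effort or comparators that feed back the output. It is also open whether independent private randomness suffices, and where the minimax regret of proper randomized teams lies between $T^{1/3}$ and $T^{1/2}$.

## A Proofs of the Lower Bounds

Both proofs use the plant (1) with $T$ large, and we write $a_t=\sum_iu_t^i$. We use the cost $y^2$ and call a sequence *admissible* if $|z^i_t|,|w_t|\le\lambda:=10\sqrt{\ln T}$. Scaling back to the original problem divides the regret by $2\lambda^2$, which accounts for the factor $\log T$ in both theorems. A centered Gaussian of variance at most $2$ leaves $[-\lambda,\lambda]$ with probability at most $2T^{-25}$.

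### A.1 Proof of Theorem 3.2

Suppose the regret is at most $r\le T$ on every admissible sequence. We show that $r=\Omega(\sqrt T)$.

After any admissible history and for any admissible current readings, we have $a_t^2\le2\lambda^2T$. To see this, take $w_t=0$ and compare with the zero policy. In particular, each agent's response to its current reading has oscillation $O(\lambda\sqrt T)$ on $[-\lambda,\lambda]$.

**The adversary.** Let $N=\lfloor\sqrt T\rfloor$ and $J=\lceil10\sqrt N\rceil$. We use $N$ blocks of $N$ rounds. Afterwards all data are zero, which cannot decrease the regret.

Draw independent uniform signs $s_1,\dots,s_N$ with partial sums $U_j$. In block $j$, let $m_t$ be the position of this walk after $j$ steps, stopped at $\pm J$ and divided by $J$. Then $m_t$ is a martingale in $[-1,1]$. Call its final value $m$.

A round is *live* if all earlier data were admissible. In a live round, the agents respond to their readings clipped to $[-\lambda,\lambda]$. Let $F_t$ be agent 1's response function, and define its average slope
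$$\theta_t=\mathbb E_{G\sim\mathcal N(0,1)}[G\,F_t(G)].$$
Let $\hat\theta_t$ be $\theta_t$ clipped to $[-1,1]$, and put $\epsilon_t=(\hat\theta_t-m_t)/4$. In rounds that are not live, put $\epsilon_t=a_t=0$.

With fresh independent standard Gaussians $\zeta_t,\omega_t,\omega'_t$, set
$$z_t^2=\sqrt{1-\epsilon_t^2}\,\zeta_t,\qquad z_t^1=z_t^2+\epsilon_t\omega_t,\qquad w_t=\omega_t+\omega_t' .$$
Define $\mathcal B=\sum_t\mathbb E[a_t^2+\epsilon_t^2]$.

**Regret bounds $\mathcal B$.** The excess cost over the policy $(M^1,M^2)=(m,-m)$ is
$$\Delta=\sum_t\big[(w_t+a_t)^2-(w_t+m\epsilon_t\omega_t)^2\big].$$
Condition on the past and the signs. The reading of agent 2 is independent of $w_t$. The reading of agent 1 is standard Gaussian, and $\mathbb E[w_t\mid z^1_t]=\epsilon_tz^1_t$. So in a live round $w_ta_t$ has conditional mean $\epsilon_t\theta_t$.

The martingale property gives $\mathbb E[m\epsilon_t]=\mathbb E[m_t\epsilon_t]$. Since $m_t\in[-1,1]$, we also have $\epsilon_t(\theta_t-m_t)\ge4\epsilon_t^2$. Therefore
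$$\mathbb E\Delta\ge\sum_t\mathbb E[a_t^2+7\epsilon_t^2]\ge\mathcal B .$$
The data are admissible except with probability $6T^{-24}$, and on admissible data $\Delta\le r$. Since $\mathbb E\Delta^2=O(\lambda^4T^4)$, Cauchy–Schwarz gives $\mathcal B\le r+1$.

**$\mathcal B$ bounds information.** Let $\mathcal V=(z^1_t,y_t)_{t\le N^2}$ be the view of agent 1. Given the past and the signs, $(z_t^1,\omega_t)$ is a standard Gaussian pair with correlation $\epsilon_t$. This pair determines $a_t$, and given the pair, $y_t\sim\mathcal N(\omega_t+a_t,1)$.

Compare this with the fixed law in which the pair is independent and $y_t\sim\mathcal N(\omega_t,1)$. The conditional relative entropy is
$$-\tfrac12\ln(1-\epsilon_t^2)+\tfrac12\mathbb E[a_t^2\mid\text{past, signs}],$$
and the first term is at most $\epsilon_t^2$. By data processing, convexity and the chain rule, the law of $\mathcal V$ given the signs has average relative entropy at most $\mathcal B$ from a fixed product law. Hence $I(s_{1:N};\mathcal V)\le\mathcal B$.

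**Small $\mathcal B$ reveals the signs.** In live rounds, $\hat\theta_t$ is a function of $\mathcal V$. Extend this function arbitrarily to other views. Let $\hat U_j$ be the integer nearest to $J$ times the average of $\hat\theta_t$ over block $j$.

By Kolmogorov's inequality, the walk reaches $\pm J$ with probability at most $0.01$. So with probability at least $0.98$, it does not and all rounds are live. On this event, $\hat U_j\ne U_j$ implies
$$\sum_{t\in\text{block }j}16\epsilon_t^2\ge\frac N{4J^2}\ge\frac1{484}.$$

Suppose that $\mathcal B\le10^{-6}N$. Then the average of $\Pr[\hat U_j\ne U_j]$ over $j$ is at most $0.02+7744\,\mathcal B/N<0.03$. With $\hat U_0=0$, the sign of $\hat U_j-\hat U_{j-1}$ recovers $s_j$ with average error below $0.1$. Fano's inequality and independence of the signs give $I(s_{1:N};\mathcal V)\ge N/3$, contradicting $I(s_{1:N};\mathcal V)\le\mathcal B$.

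Hence $r+1\ge\mathcal B>10^{-6}N$. ∎

### A.2 Proof of Theorem 3.3

Suppose the expected regret is at most $r$ on every admissible sequence. Write $\theta^i_t\in[-1,1]$ for the gains, and extend the strategies arbitrarily to other histories. Since the gains are bounded, the expected regret on each Gaussian instance below is at most $r+1$. Let $\epsilon>0$ be a small absolute constant.

**The instances.** Let $\zeta_t\sim\mathcal N(0,I-\frac13\mathbf 1\mathbf 1^\top)$ in $\mathbb R^3$, and let $\omega_t,\omega_t'$ be standard Gaussians, all independent. Take an interval $\mathcal I$ of length $m$, and put $\gamma=\epsilon/\sqrt m$. For $s\in\{-1,0,1\}$, set
$$z_t=\zeta_t+s\gamma\,\omega_t\mathbf 1\ \ (t\in\mathcal I),\qquad z_t=\zeta_t\ \ (t\notin\mathcal I),\qquad w_t=\omega_t+\omega'_t .$$
Given the past, $a_t^2$ has mean at most $\frac13\sum_{i<j}(\theta_t^i-\theta_t^j)^2+9\gamma^2$. When $s=0$, its mean is exactly the first term.

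Comparing with the zero policy for $s=0$ gives $\sum_t\sum_{i<j}\mathbb E(\theta^i_t-\theta_t^j)^2\le3(r+1)$. Choose
$$m=\Big\lfloor\frac{\epsilon^3T}{6(r+1)}\Big\rfloor .$$
If $m=0$ we are done. Otherwise some interval $\mathcal I$ of length $m$ contributes at most $\epsilon^3$ to this sum, and we fix it.

Let $P_s$ be the law of the seed and of $(z_t,\omega_t,y_t)$ up to the end of $\mathcal I$. Let $\mathcal F$ be the event that $\sum_{t\in\mathcal I}(\theta_t^i-\theta_t^j)^2>\epsilon^2$ for some pair $i<j$. By Markov's inequality, $P_0(\mathcal F)\le\epsilon$.

**Muting the plant.** Let $\bar P_s$ be the corresponding law when the agents are shown $y_t=w_t$ during $\mathcal I$. We claim that
$$\mathrm{TV}(P_s,\bar P_s)\le2\epsilon+\min\{P_s(\mathcal F),\bar P_s(\mathcal F)\}.\tag{9}$$
To prove this, follow one of the two laws as long as the three running sums, including the current round, are at most $\epsilon^2$. Follow the other law afterwards. The switch is predictable because the team is proper.

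The total variation between this hybrid and the first law is at most that law's probability of $\mathcal F$. The relative entropy of the hybrid from the second law is half the expected sum of $a_t^2$ over the rounds of $\mathcal I$ before the switch, which is at most $5\epsilon^2$. Pinsker's inequality gives (9).

**No pair notices the change.** Under $\bar P_s$, two agents $i,j$ together see i.i.d. Gaussian triples $(z^i_t,z^j_t,w_t)$ during $\mathcal I$, independent of the earlier history. The covariance of a triple is a fixed nonsingular matrix for $s=0$, and it changes by $O(\gamma)$ for $s=\pm1$. The total relative entropy is thus $O(m\gamma^2)=O(\epsilon^2)$. So the joint law of their gains differs by $O(\epsilon)$ in total variation between $\bar P_0$ and $\bar P_s$.

By (9), $\bar P_0(\mathcal F)\le4\epsilon$. Applying the previous paragraph to each pair gives $\bar P_s(\mathcal F)=O(\epsilon)$. By (9) again, $\mathrm{TV}(P_s,\bar P_s)=O(\epsilon)$. Consequently, for every $i$ and every $t\in\mathcal I$,
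$$\big|\mathbb E_{P_1}\theta_t^i-\mathbb E_{P_{-1}}\theta^i_t\big|=O(\epsilon).$$

**The regret.** For $s=\pm1$, compare with the gains $-s\mathbf 1$. Outside $\mathcal I$ this policy has expected cost $2$ per round, and the team's is at least $2$. Inside $\mathcal I$ the policy has expected cost $2-6\gamma+9\gamma^2$, and the team's is at least $2+2s\gamma\sum_i\mathbb E_{P_s}\theta_t^i$. Averaging over the two signs,
$$r+1\ge m\gamma\big(6-9\gamma-O(\epsilon)\big)\ge\epsilon\sqrt m .$$
By the choice of $m$, this gives $(r+1)^3=\Omega(T)$. ∎
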